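# The Price of Fair Stationarity in Private Multi-Task Learning with Black-Box Billboard Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

In mean-regularized multi-task learning, every client has its own model and hence its own optimization error. We ask how many clients are needed to make these errors small under client-level billboard privacy when the losses are nonconvex. We normalize the regularization weight, the Lipschitz constant and the average initial loss to one, and write $L$ for the smoothness. The clients' gradient norms may be aggregated by any symmetric norm. If that norm gives weight $\phi(\alpha)$ to an $\alpha$ fraction of the clients, then for small $\alpha$ the number of clients needed for error $\alpha$ is, up to powers of $\log(1/\alpha)$,

$$
\frac{\sqrt{d\log(1/\delta)}}{\epsilon\,\alpha^{3/2}}\;\min\left\{\frac{\phi(\alpha)}{\alpha},\ \frac{L}{(1-L)_+}\right\}^{1/2}.
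$$

The upper bound uses polynomially many gradients. The lower bound holds for every billboard protocol with at most $Q$ rounds and $Q$ gradient queries per client, provided there are $m\ge1/\alpha$ clients, $\epsilon\le1$, $\delta\le m^{-2}$ and $d\gtrsim\alpha^{-2}\log^2(Q/\delta)$. In this range, under weak regularization, serving the worst client takes about $\alpha^{-1/2}$ times as many clients as serving the average one. Under strong regularization the two costs agree up to logarithms.

## 1 Introduction

Multi-task learning (MTL) trains one model per client and couples the models through a regularizer. Hu, Wu and Smith [1] showed how to protect clients in this setting. A server publishes differentially private messages on a *billboard*, and each client computes its model from those messages and its own data. For nonconvex losses, they analyze their algorithm, PMTL, through the mean squared gradient of the clients' local objectives. They prove no privacy lower bound, and they leave the relation between client-level privacy and fairness to future work.

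We show that these two questions are linked. The best achievable rate depends on how the clients' errors are aggregated, and it does so through one number: the weight that the criterion gives to a minority of size $\alpha$, where $\alpha$ is the target error.

The reason is that such a minority can move the mean model by $\alpha$, so the billboard has to track it. Under weak regularization, the minority's best models can jump whenever the mean moves slightly, and every reported jump uses up privacy. A lenient criterion lets these clients ignore small movements. A strict criterion does not.

Our contributions are as follows.

- We give a variant of PMTL in which clients become less responsive as they travel. For every symmetric norm it attains the bound in the abstract (Theorems 1 and 2). The number of clients it needs stays bounded as $L\to\infty$.
- We prove a matching lower bound for query-bounded billboard protocols in sufficiently high dimension (Theorem 3). Messages and server computations are arbitrary. We do not assume clipping, Gaussian noise or any method of privacy accounting.
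- We locate the transition. The rate depends on the criterion when the regularization weight is at most the smoothness, and not when it is at least twice the smoothness. The formula also covers the values in between.

| Criterion | $\phi(\alpha)$ | Clients if $L\ge1$ | Clients if $L\le1/2$ |
|---|---|---|---|
| Mean | $\alpha$ | $\alpha^{-3/2}$ | $\sqrt L\,\alpha^{-3/2}$ |
| $p$-th power mean | $\alpha^{1/p}$ | $\alpha^{-2+1/(2p)}$ | $\sqrt L\,\alpha^{-3/2}$ |
| Mean of the worst fraction $\beta\ge\alpha$ | $\alpha/\beta$ | $\beta^{-1/2}\alpha^{-3/2}$ | $\sqrt L\,\alpha^{-3/2}$ |
| Worst client | $1$ | $\alpha^{-2}$ | $\sqrt L\,\alpha^{-3/2}$ |

*Table 1: Necessary and sufficient numbers of clients under the conditions of Theorem 3, in units of $\sqrt{d\log(1/\delta)}/\epsilon$. Constants and powers of $\log(1/\alpha)$ are omitted. The criterion of [1] corresponds to $p=2$.*

## 2 Background and Related Work

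**Private personalization.** Joint differential privacy is due to Kearns et al. [2], and the billboard model to Hsu et al. [3]. Besides [1], Jain et al. [4] and Bietti et al. [5] give billboard algorithms for personalization. Aliakbarpour et al. [6] prove billboard lower bounds for indexed estimation and classification. Without privacy, Hanzely et al. [7] prove lower bounds for the convex mean-regularized objective, and Dinh et al. [8] treat nonconvex losses under strong regularization.

**Private stationary points.** For a single shared model, about $\sqrt d/(\epsilon\alpha^{3/2})$ samples suffice [9, 10, 11], with improvements in some regimes [12]. For $L\le1/2$, our upper bound is essentially this known rate. The best published lower bound we know of is of order $\sqrt{d\log(1/\delta)}/(\epsilon\alpha)$ and comes from mean estimation [9]. Arora et al. [9] also argue informally that exponent $3/2$ is a barrier for methods that privatize gradients. In the billboard setting, our lower bound exceeds the mean-estimation bound by a polynomial factor, and for strict criteria it exceeds that barrier too.

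**Fairness across clients.** Worst-case, power-mean and superquantile criteria are standard in federated learning [13, 14, 15]. We apply them to optimization residuals and make no claim about test accuracy.

**Techniques.** Our algorithm uses tree aggregation [16, 17] and per-client accounting as in [18]. Skipping small updates is a known way to save communication [19]. Our hard instance builds on zero-chains [20], on splitting a hard function between machines [21], and on the noisy copies of a hidden mean used in fingerprinting [22]. Replicating clients to gain the factor $\sqrt{\log(1/\delta)}$ follows [23]. The closest information argument is that of Menart and Nikolov [24]. They require about $d$ nats for each of many hidden vectors in order to bound the running time of convex optimization with private oracles.

## 3 Multi-Task Learning Setup and Privacy Formulation

### 3.1 Problem Setup

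Client $k\in[m]$ holds a loss $l_k:\mathbb R^d\to\mathbb R$. With $\bar w=\frac1m\sum_k w_k$, the mean-regularized objective is

$$
F(W)=\frac1m\sum_{k=1}^m f_k(w_k;\bar w),\qquad f_k(w;\theta)=l_k(w)+\tfrac12\|w-\theta\|^2 .
$$

A loss is *admissible* if it is nonnegative, $1$-Lipschitz and $L$-smooth. An *instance* consists of admissible losses with $\frac1m\sum_k l_k(0)\le1$. By rescaling, this covers regularization weight $\lambda$, Lipschitz constant $G$ and average initial loss at most $G^2/\lambda$. Then $L$ is the ratio of the smoothness to $\lambda$.

The *residual* of client $k$ is

$$
e_k=\nabla l_k(w_k)+w_k-\bar w=m\,\nabla_{w_k}F(W).
$$

Theorem 3 of [1] evaluates this gradient at the broadcast model rather than at $\bar w$. That version can be made arbitrarily small with no communication, by broadcasting $0$ and training locally. We therefore use the true mean.

A *criterion* is a norm $\mathcal R$ on $\mathbb R^m$ that is invariant under permutations and sign changes and has $\mathcal R(1,\dots,1)=1$. Define

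$$
\operatorname{err}(W)=\mathcal R(\|e_1\|,\dots,\|e_m\|),\qquad \phi(\beta)=\mathcal R(\mathbf 1_S)\ \text{ for } |S|=\lceil\beta m\rceil .
$$

Such a norm is monotone in the absolute values of the coordinates. Averaging over permutations and the triangle inequality give, for nonempty $S$ and $\beta'\le\beta$,

$$
\mathcal R(x)\ge\frac{\mathcal R(\mathbf 1_S)}{|S|}\sum_{k\in S}|x_k|,\qquad \beta\le\phi(\beta)\le1,\qquad \phi(\beta')\le\phi(\beta)\le\frac{2\beta}{\beta'}\phi(\beta'). \tag{1}
$$

Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, and

$$
\Lambda=\log\frac1\delta,\qquad \kappa=\frac{L}{(1-L)_+}\in(0,\infty],\qquad \Gamma=\min\left\{\frac{\phi(\alpha)}\alpha,\kappa\right\},\qquad m^*=\frac{\sqrt{d\Lambda\Gamma}}{\epsilon\,\alpha^{3/2}} .
$$

### 3.2 Privacy Formulation

**Definition 1 (Billboard protocol).** Each client has a random string $\omega_k$. The strings are independent of the losses, but may be correlated and known to the server.

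In each round, every client adaptively queries values and gradients of its own loss and sends any message to the server. The server then posts any randomized function of what it knows. After the last round, each client may query further and then outputs $w_k$.

A client's actions depend only on its string, its oracle answers and the posts so far. The protocol is *$Q$-bounded* if it has at most $Q$ rounds and each client makes at most $Q$ queries.

**Definition 2 (Billboard privacy).** Let $Y$ be the sequence of posts. The protocol is *$(\epsilon,\delta)$-private* if, for every $k$, the pair $(Y,\omega_{-k})$ is $(\epsilon,\delta)$-differentially private with respect to replacing $l_k$, with all losses admissible.

The other clients' models are functions of this pair and their own losses, so Definition 2 implies joint differential privacy. PMTL with full participation has this form. As in [1], the server is trusted.

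## 4 Lazy PMTL

### 4.1 Algorithm

Each client moves only while its local gradient exceeds a threshold, and the threshold rises with the distance it has traveled. Every step lowers the objective, so few clients reach high thresholds. The schedule is matched to $\phi$. Set

$$
J=\Big\lceil\log_2\frac8\alpha\Big\rceil,\quad a=\frac{\alpha}{4J},\quad R=\lfloor a^{-2}\rfloor+1,\quad h=\frac a{L+1},\quad \tau_j=\frac a{\phi(2^{-j})},\quad E_j=\Big\lceil\frac{2^{j+2}}{h\tau_j}\Big\rceil
$$

for $0\le j<J$. Write $r^-$ for the integer $r$ with its lowest binary one cleared. Gradient descent always uses step size $1/(L+1)$.

> **Algorithm 1: Lazy PMTL**
>
> Start with $\widetilde w=w_k=o_k^0=\hat o^0=0$ and all clients at level $0$. For $r=1,\dots,R$:
>
> 1. Each client that has not retired runs ClientUpdate. Client $k$ then sets $o_k^r=0$ if it has retired, and $o_k^r=w_k-\widetilde w$ otherwise.
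> 2. The server posts $Y_r=\frac1m\sum_k(o_k^r-o_k^{r^-})+N(0,\sigma^2I)$. Let $\hat o^r=Y_r+\hat o^{r^-}$.
> 3. If $\|\hat o^r\|\le3a$, leave the loop. Otherwise set $\widetilde w\leftarrow\widetilde w+a\,\hat o^r/\|\hat o^r\|$.
>
> Each retired client recomputes $w_k$ by gradient descent on $f_k(\cdot;\widetilde w)$, starting at $\widetilde w$, until the gradient norm is at most $a$. Every client outputs $w_k$.
>
> **ClientUpdate, if $\kappa>\phi(\alpha)/\alpha$ (lazy rule).** While $\|\nabla f_k(w_k;\widetilde w)\|>\tau_j$, where $j$ is the current level, take a step of length $h$ against the gradient. After $E_j$ steps at level $j$, counted across rounds, move to level $j+1$. Retire on reaching level $J$.
>
> **ClientUpdate, otherwise (eager rule).** Run gradient descent on $f_k(\cdot;\widetilde w)$ from $w_k$ until the gradient norm is at most $(1-L)a^2$.

### 4.2 Privacy Analysis

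Let $J'=\lfloor\log_2R\rfloor+1$ and $V=40J\Gamma/a$.

**Theorem 1.** *Let $\alpha\le\min\{1/2,L\}$ and $\sigma^2=128J'V\Lambda/(m\epsilon)^2$. Then Algorithm 1 is an $(\epsilon,\delta)$-private billboard protocol.*

The proof, in Appendix A.1, shows that each client's reports have total variation at most $V$, whatever is posted.

### 4.3 Convergence Analysis

**Theorem 2.** *In the setting of Theorem 1, Algorithm 1 is $Q$-bounded with $Q=\operatorname{poly}(L+1,1/\alpha)$. There is an absolute constant $C$ such that, for every criterion and every instance, if*

$$
m\ge C\log^{7/2}(1/\alpha)\,m^*,
$$

*then $\operatorname{err}(W)\le\alpha$ with probability at least $9/10$.*

The proof is in Appendix A.2.

## 5 Lower Bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix any criterion and any $L>0$, and suppose that*

$$
\alpha\le c\min\{1,L\},\qquad \delta\le m^{-2},\qquad d\ge\frac{\Gamma}{c\,\alpha}\log^2\frac Q\delta,\qquad \frac1\alpha\le m\le c\,m^* .
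$$

*Then, for every $Q$-bounded $(\epsilon,\delta)$-private billboard protocol, there is an instance on which $\operatorname{err}(W)>\alpha$ with probability at least $2/3$.*

Since $\Gamma\le1/\alpha$, the dimension condition holds whenever $d\ge c^{-1}\alpha^{-2}\log^2(Q/\delta)$.

**The hard instance.** The majority's loss is a sequence of $T$ locks. Lock $t$ reveals a hidden vector $q_t$, but only to a query that presents both $q_{t-1}$ and an approximation of a key $u_t$. A minority of $\Theta(\alpha m)$ clients holds noisy copies of the keys.

When $t$ is the first closed lock, every nearly stationary minority client pulls the mean toward $u_t$. Hence no accurate solution leaves a lock closed. The majority needs $\Omega(d)$ nats about each key, and these must cross the billboard. This forces $\alpha m\epsilon\gtrsim\sqrt{Td\Lambda}$.

**Where the criterion enters.** Locks built at length scale $s$ each use about $\alpha s$ of the initial loss, so $T\approx1/(\alpha s)$. For the minority to respond, $s$ must exceed the residual $\alpha/\phi(\alpha)$ that the criterion allows it. The scale must also exceed $1/\kappa$, to overcome the strong convexity of the local problem. Thus $s\approx1/\Gamma$ and $T\approx\Gamma/\alpha$.

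The full proof is in Appendices A.3–A.5.

## 6 Conclusion and Future Work

For query-bounded billboard protocols in high dimension, we determined the number of clients needed for nonconvex mean-regularized MTL up to logarithms. The answer covers every symmetric criterion and both weak and strong regularization.

The lower bound does not cover a curator that reads the losses in full, or that chooses queries in secret using several clients' data. Whether such a curator can do better under joint differential privacy remains open. So do the low-dimensional regime and general task relationship matrices.

## A Appendix

### A.1 Privacy Analysis: Proof of Theorem 1

We have $J\ge4$, and $2^{-j}>\alpha/8$ for $j<J$. By (1),

$$
a\le\tau_j\le1,\qquad 2^j\phi(2^{-j})\le8\phi(\alpha)/\alpha .
$$

**Variation of the reports.** Fix any sequence of posts. A client that has not retired ends each round with local gradient norm at most $1$. Its loss is $1$-Lipschitz, so $\|o_k^r\|\le2$. We claim that

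$$
\sum_r\|o_k^r-o_k^{r-1}\|\le V. \tag{2}
$$

Under the lazy rule, $\Gamma=\phi(\alpha)/\alpha\ge1$. The client travels at most $\sum_jhE_j\le J(32\Gamma/a+1)$. The broadcast travels at most $Ra\le2/a$, and retirement contributes at most $2$. These sum to at most $V$.

Under the eager rule, $L<1$ and $\Gamma=\kappa\ge L\ge\alpha$. The local objective is $(1-L)$-strongly convex, so $w_k$ is within $a^2$ of its minimizer. The minimizer's offset $o$ satisfies $o=-\nabla l_k(\widetilde w+o)$, so it is a $\kappa$-Lipschitz function of $\widetilde w$. The variation is therefore at most $2+R(\kappa a+2a^2)\le V$. This proves (2).

**Sensitivity.** The intervals $(r^-,r]$ of any one length are disjoint, and there are at most $J'$ lengths. Since $\|o_k^r-o_k^{r^-}\|\le4$, inequality (2) gives

$$
\sum_r\|o_k^r-o_k^{r^-}\|^2\le4J'V.
$$

Now replace $l_k$, and let $\Delta_r$ be the change in the conditional mean of $Y_r$ given the earlier posts. Given those posts, the other clients' reports do not change. Hence, along every sequence of posts,

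$$
\sum_r\frac{\|\Delta_r\|^2}{2\sigma^2}\le\frac{8J'V}{m^2\sigma^2}=\frac{\epsilon^2}{16\Lambda}=:\rho .
$$

The log-likelihood ratio equals the left side plus a martingale with conditionally Gaussian increments and total conditional variance at most $2\rho$. By the exponential martingale bound, it exceeds $\rho+2\sqrt{\rho\Lambda}$ with probability at most $\delta$. This threshold is at most $\epsilon$. ∎

### A.2 Convergence Analysis: Proof of Theorem 2

**Noise.** Let $\bar o^r=\frac1m\sum_ko_k^r$. The error $\hat o^r-\bar o^r$ is a sum of at most $J'$ noise vectors. With probability at least $9/10$, all $R$ errors have norm at most

$$
\sigma\sqrt{J'}\left(\sqrt d+\sqrt{2\log(10R)}\right)=O(\sigma J\sqrt d)=O\!\left(\frac{J^{5/2}\sqrt{d\Lambda\Gamma/\alpha}}{m\epsilon}\right).
$$

For large $C$ this is at most $a$. We work on this event.

**Descent.** Let $\Psi=\frac1m\sum f_k(w_k;\widetilde w)$, summed over the clients that have not retired. Then $\Psi\ge0$, and initially $\Psi\le1$. Local steps and retirements do not increase $\Psi$.

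When the server moves, $\langle\bar o^r,\hat o^r\rangle/\|\hat o^r\|\ge2a$. The move therefore changes $\Psi$ by at most $-2a^2+a^2/2<-a^2$. So the stopping test succeeds by round $R$, and at that point $\|\bar o^r\|\le4a$.

**Levels.** A lazy step at level $j$ lowers $f_k$ by at least $h\tau_j-(L+1)h^2/2\ge h\tau_j/2$. A client that completes level $j$ has thus lowered $m\Psi$ by at least $2^{j+1}$. Consequently at most $2^{-j}m$ clients reach level $j$, and at most $\alpha m/8$ retire. Under the eager rule, all clients stay at level $0$.

**Error.** Retired clients finish within distance $2$ of $\widetilde w$, so $\|\bar w-\widetilde w\|\le4a+\alpha/4$. Since $\tau_0=a$, every client satisfies

$$
\|e_k\|\le\|\bar w-\widetilde w\|+\sum_{j<J}\tau_j\,\mathbf 1\{k\text{ reached level }j\}.
$$

Therefore

$$
\operatorname{err}(W)\le4a+\frac\alpha4+\sum_{j<J}\tau_j\phi(2^{-j})=4a+\frac\alpha4+Ja\le\alpha.
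$$

**Queries.** These bounds hold for all values of the noise. A lazy client makes $O(R+\sum_jE_j)$ queries in the loop. A retired client makes $O((L+1)/a^2)$ more, because $f_k(\widetilde w;\widetilde w)-\min_w f_k(w;\widetilde w)\le1/2$. An eager client starts each round with gradient norm at most $1$ and converges linearly, with condition number at most $2(1+\kappa)\le4/\alpha$. ∎

### A.3 Lower Bound: The Locks

Write a point of $\mathbb R^d$ as $(x,z,v)$, where $x=(x_1,\dots,x_T)\in(\mathbb R^{d_0})^T$, $z\in\mathbb R^T$ and $v\in\mathbb R^D$. Fix unit vectors $q_t\in\mathbb R^{d_0}$ and keys $u_t\in\mathbb R^D$. Call the keys *separated* if their pairwise distances exceed $1$.

Let $H(r)=r^2/2$ on $[0,1]$ and $H(r)=r-1/2$ for $r\ge1$. Fix a smooth function $\psi$ that equals $1$ on $[0,1/4]$, equals $0$ on $[1/2,\infty)$, and has $\psi'<0$ in between. Put $\eta=10^{-3}$ and $\eta'=\eta/(20\max|\psi'|)$. With $A_0=1$ and $A_{T+1}=0$, define for $t\in[T]$

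$$
r_t=\|x_t-q_t\|,\quad A_t=\psi(r_t),\quad B_t=\frac1{1+r_t^2},\quad K_t=\psi(\|v-u_t\|),\quad Z_t=A_{t-1}-A_t,
$$

and set

$$
\begin{aligned}
g(x,z,v)={}&2T-\sum_tA_t-\eta'\sum_t(A_{t-1}K_t+A_{t+1})B_t\\
&+\sum_tH\big((\|x_t\|-1)_+\big)+H(\|z-Z\|)+9\eta H(\|v\|/3).
\end{aligned}
$$

Then $g\ge0$ and $g(0)\le3T$.

For separated keys, $g$ is $C_0\sqrt T$-Lipschitz and $C_0$-smooth for an absolute constant $C_0$. Indeed, each summand has a bounded, Lipschitz gradient, each block $x_t$ occurs in boundedly many summands, and near any point at most one $K_t$ is nonzero. In the term $H(\|z-Z\|)$, the Jacobian of $Z$ has bounded operator norm. The second derivatives of $Z$ contribute a block-diagonal matrix with bounded blocks.

**Lemma 4.** *There is an absolute constant $c_0>0$ such that the following holds for separated keys. Suppose a point satisfies $r_T\ge1/2$ and*

$$
\|\nabla_xg\|\le c_0,\qquad\|\nabla_zg\|\le\tfrac1{20},\qquad\|\nabla_vg\|\le\tfrac52\eta .
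$$

*Then $\|v\|\le3$, $\|v-\nabla_vg/\eta\|\le1/20$ and $\|z\|_\infty\le21/20$. Moreover, some $t$ satisfies $\|v-u_t\|>1/4$ and $z_t\ge z_{t'}+1/2$ for all $t'\ne t$.*

*Proof.* The vector $\nabla_vg/\eta$ is within $1/20$ of the projection of $v$ onto the ball of radius $3$. That projection therefore has norm less than $3$, so it equals $v$. Similarly, $\nabla_zg$ is the projection of $z-Z$ onto the unit ball, so $\|z-Z\|\le1/20$. This proves the first three claims.

It follows that the partial derivative of $g$ with respect to the quantity $A_t$ is at most $-1+2/20$. If $r_t>0$, differentiate $g$ in $x_t$ along $(x_t-q_t)/r_t$. The function $H((\|x_t\|-1)_+)$ is convex and vanishes at $q_t$, so

$$
c_0\ge0.9\,|\psi'(r_t)|+\eta'(A_{t-1}K_t+A_{t+1})\frac{2r_t}{(1+r_t^2)^2}+\frac{H((\|x_t\|-1)_+)}{r_t}.
$$

All three terms are nonnegative. For small enough $c_0$ they give, in turn, the following.

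- The first term forces $A_t\notin[0.1,0.9]$. Call $t$ *closed* if $A_t<0.1$.
- The third term is at least $1/2$ when $r_t\ge5$, so $r_t<5$.
- If $t$ is closed, then $r_t\in(1/4,5)$, where $2r/(1+r^2)^2>1/100$. The second term then forces $A_{t-1}K_t+A_{t+1}<1/2$.

In particular, every index after a closed index is closed. Index $T$ is closed by assumption. Let $t$ be the first closed index. Since $A_{t-1}>0.9$, we get $K_t<1$, and so $\|v-u_t\|>1/4$.

Finally, $Z_t>0.8$ and $|Z_{t'}|\le0.1$ for $t'\ne t$. Together with $\|z-Z\|\le1/20$, this gives the last claim. ∎

### A.4 Lower Bound: The Instance

We choose absolute constants in this order: an integer $C_1\ge1600$, then $C_2$, then $C_3$, then $1/c$. Each is sufficiently large given the previous ones. Set

$$
\mu=\frac1\kappa,\qquad s=\frac{C_2}\Gamma=C_2\max\Big\{\frac\alpha{\phi(\alpha)},\mu\Big\},\qquad T=\Big\lfloor\frac\Gamma{C_3\alpha}\Big\rfloor,\qquad d_0=\Big\lfloor\frac d{4T}\Big\rfloor,\qquad D=d-T(d_0+1).
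$$

We have $\Gamma\ge\min\{1,L\}$ and $\alpha\Gamma\le\min\{1,2L\}$. The hypotheses of Theorem 3 then give $\Gamma/\alpha\ge1/c$, $\ \Gamma/(2C_3\alpha)\le T\le m^2$, $\ D\ge d/2$ and $\Lambda\ge4$.

The minority consists of $n$ groups of $\nu$ clients, where

$$
\nu=\min\Big\{\lceil\alpha m\rceil,\Big\lfloor\frac\Lambda{4\epsilon}\Big\rfloor\Big\},\qquad n=C_1\Big\lceil\frac{\lceil\alpha m\rceil}\nu\Big\rceil .
$$

Its share is $\pi=n\nu/m\in[C_1\alpha,4C_1\alpha]$, and $\pi\le1/2$.

**Randomness.** Independently, draw each $q_t$ uniformly from the unit sphere, and each $u_t$ and $\xi_{i,t}$ from $N(0,I/D)$. The hints of group $i$ are $y_{i,t}=u_t+\xi_{i,t}$.

Call the draw *good* if the keys are separated, all $\|y_{i,t}\|\le2$, and $\|\frac1n\sum_i\xi_{i,t}\|\le1/20$ for all $t$. By chi-squared tail bounds, the draw fails to be good with probability at most $3m^4e^{-\Omega(D)}\le1/4$.

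**Majority.** Every majority client has the loss

$$
l(w)=bs\,g(w/s),\qquad b=\frac\pi{41\eta(1-\pi)}\le200C_1\alpha .
$$

For separated keys, $l(0)\le600C_1C_2/C_3\le1/2$. The Lipschitz constant is at most $200C_0C_1\sqrt{\alpha\Gamma/C_3}\le1$. The smoothness is at most $L_0:=200C_0C_1\alpha\Gamma/C_2$. Taking $C_2$ large makes $L_0$ at most $L$ and smaller than any prescribed constant.

**Minority.** Let $\mathbf b_t$ be the $t$-th basis vector of $\mathbb R^T$, and let $y'_{i,t}$ be $y_{i,t}$ projected onto the ball of radius $2$. Define

$$
p_{i,t}=\tfrac1{41}(0,\,40\mathbf b_t,\,y'_{i,t}),\qquad P_i=\operatorname{conv}\{p_{i,t}:t\in[T]\},\qquad \Phi_i(w)=\max_{p\in P_i}\Big\{\langle p,w\rangle-\frac{1+\mu}2\|p\|^2\Big\}.
$$

The polytope $P_i$ lies in the unit ball. The function $\Phi_i$ is convex, and $\nabla\Phi_i(w)$ is the projection of $w/(1+\mu)$ onto $P_i$. Each client $k$ in group $i$ has the loss

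$$
l_k(w)=(1+\mu)\,H\!\left(\Big(1+\frac{2s+1-\Phi_i(w)}{1+\mu}\Big)_+\right).
$$

Thus $\nabla l_k=-\chi\nabla\Phi_i$ for a scalar $\chi\in[0,1]$, and $\chi=1$ wherever $\Phi_i\le2s+1$.

This loss is nonnegative and $1$-Lipschitz. Along any unit-speed line, its second derivative is almost everywhere the sum of a term in $[0,\frac1{1+\mu}]$ and a term in $[-\frac1{1+\mu},0]$. Since $\frac1{1+\mu}=\min\{1,L\}$, the loss is admissible.

Also $l_k(0)\le3s+2$ and $\pi(3s+2)\le1/2$. So separated keys always give an instance.

**Lemma 5.** *On a good draw, if $\operatorname{err}(W)\le\alpha$, then the $x_T$ block of $\bar w/s$ is within $1/2$ of $q_T$.*

*Proof.* Write $\bar w/s=(x,z,v)$ and suppose the conclusion fails. By (1), the average of $\|e_k\|$ over all clients is at most $\alpha$. Its average over the minority is at most $\alpha/\phi(\alpha)\le s/C_2$.

*The majority's gradient balances the minority's.* Let $\bar p$ be the minority's average of $-\nabla l_k(w_k)$, and put

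$$
\mathbf g=\frac{1-\pi}\pi\nabla l(\bar w)=\frac{\nabla g(x,z,v)}{41\eta}.
$$

A majority client has $w_k-\bar w=e_k-\nabla l(w_k)$. Since $L_0\le1/4$, this gives

$$
\|\nabla l(w_k)-\nabla l(\bar w)\|\le2L_0\big(\|e_k\|+\|\nabla l(\bar w)\|\big).
$$

Combining this with $\sum_k\nabla l_k(w_k)=\sum_ke_k$ yields $\|\mathbf g-\bar p\|\le2/C_1+2L_0\|\mathbf g\|$. As $\|\bar p\|\le1$, we get $\|\mathbf g\|\le4$. Our choice of constants then gives

$$
\|\nabla g/\eta-41\bar p\|\le41(2/C_1+8L_0)\le\min\{c_0,1/20\}. \tag{3}
$$

The $x$, $z$ and $v$ parts of $41\bar p$ have norms at most $0$, $40$ and $2$. So Lemma 4 applies. Let $t$ be the index it provides.

*The minority pulls toward $u_t$.* By Markov's inequality, all but a $100/C_2$ fraction of minority clients have $\|e_k\|\le s/100$. Take such a client, in group $i$. Since $\|w_k-\bar w\|\le\|e_k\|+1$,

$$
\Phi_i(w_k)\le\frac{42+6}{41}s+\frac s{100}+1\le2s+1 .
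$$

Hence $p:=-\nabla l_k(w_k)$ is the projection of $w_k/(1+\mu)$ onto $P_i$. It therefore maximizes, over $P_i$, the inner product with the fixed vector

$$
w_k-(1+\mu)p=\bar w+e_k-\mu p .
$$

We have $\|e_k-\mu p\|\le s/50$. For $t'\ne t$, Lemma 4 gives

$$
\langle p_{i,t}-p_{i,t'},\ \bar w+e_k-\mu p\rangle\ge\frac{20-12}{41}s-\frac{2s}{50}>0 .
$$

So $p=p_{i,t}$.

It follows that the $v$ part of $41\bar p$ is within $400/C_2\le1/20$ of $\frac1n\sum_iy_{i,t}$, which is within $1/20$ of $u_t$. With (3) and $\|v-\nabla_vg/\eta\|\le1/20$, we obtain $\|v-u_t\|\le1/5$. This contradicts Lemma 4. ∎

### A.5 Lower Bound: Proof of Theorem 3

We use Nelson's hypercontractivity theorem [25] in the following form. If $U,U'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, $\varrho\in[0,1]$, then

$$
\mathbb E[h_1(U)h_2(U')]\le\|h_1\|_{1+\varrho}\|h_2\|_{1+\varrho}
$$

for nonnegative $h_1,h_2$. The next lemma is its standard entropic dual [26].

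**Lemma 6.** *Let $y=(u+\xi_i)_{i\le n}$, with $u,\xi_1,\dots,\xi_n$ independent $N(0,I/D)$. For any jointly distributed $X$,*

$$
I(u,y;X)\le2(n+1)\big[I(u;X\mid y)+I(y;X\mid u)\big].
$$

*Proof.* Mutual information is a supremum over finite quantizations of $X$, and quantizing only lowers the right side. So we may assume that $X$ takes finitely many values.

The vectors $u$ and $\bar y=\frac1n\sum_iy_i$ have correlation $\varrho=\sqrt{n/(n+1)}$, and $u$ is independent of $y$ given $\bar y$. Conditional expectation contracts norms, so Nelson's inequality also holds for $h_1(u)$ and $h_2(y)$.

Take $h_1,h_2$ to be the posterior-to-prior density ratios of $u$ and of $y$ given $X$, raised to the power $1/(1+\varrho)$. Then $\mathbb E[h_1h_2]\le1$ under the prior. The variational formula for relative entropy, averaged over $X$, gives

$$
I(u;X)+I(y;X)\le(1+\varrho)I(u,y;X).
$$

By the chain rule, $(1-\varrho)I(u,y;X)\le I(u;X\mid y)+I(y;X\mid u)$. Finally, $1-\varrho\ge1/(2n+2)$. ∎

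*Proof of Theorem 3.* Extend the protocol arbitrarily to inadmissible losses, keeping it $Q$-bounded, and run it on the random losses of Appendix A.4. Include the majority's strings in $Y$ as an initial post $Y_0$. By Definition 2, $Y$ is then $(\epsilon,\delta)$-private for each minority client whenever the keys are separated. Let $S=(q_t,u_t)_{t\le T}$.

**Step 1: The billboard says little about the hints.** Fix separated keys and all the other draws. Let $\mathsf P$ be the law of $Y$, and let $\mathsf P_i$ be its law when the losses of group $i$ are replaced by zero. Since $e^{\nu\epsilon}\le\delta^{-1/4}$, group privacy gives

$$
\mathsf P(\mathcal A)\le\delta^{-1/4}\mathsf P_i(\mathcal A)+\nu\delta^{3/4}\quad\text{for all events }\mathcal A .
$$

So the set $\mathcal A_i$ on which $d\mathsf P/d\mathsf P_i>2\delta^{-1/4}$, including the singular part, has $\mathsf P(\mathcal A_i)\le2\nu\delta^{3/4}$.

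Define $\widetilde Y=\bot$ if the keys are not separated or $Y\in\bigcup_i\mathcal A_i$. Otherwise let $\widetilde Y=Y$. Then

$$
\Pr[\text{keys separated},\ \widetilde Y=\bot]\le2m\delta^{3/4}\le2m^{-1/2}\le\tfrac1{12}. \tag{4}
$$

The conditional law of $\widetilde Y$ is dominated by $2\delta^{-1/4}\mathsf P_i$ plus a unit mass at $\bot$. This measure does not depend on the hints of group $i$. Hence, given $S$ and the other groups' hints, $\widetilde Y$ has at most $\log(2\delta^{-1/4}+1)\le\Lambda$ nats of information about the hints of group $i$.

The groups are independent given $S$, so the chain rule gives $I(y;\widetilde Y\mid S)\le n\Lambda$. Write $y_t=(y_{i,t})_{i\le n}$. By the chain rule over stages, some fixed $t$ satisfies

$$
I(y_t;\widetilde Y\mid S,y_{<t})\le n\Lambda/T.
$$

Let $M=(q_{<t},u_{<t},y_{<t})$. Since $(q_{\ge t},u_{>t})$ is independent of $(M,u_t,y_t)$,

$$
I(y_t;\widetilde Y\mid M,u_t)\le n\Lambda/T. \tag{5}
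$$

**Step 2: A truncated run.** Call a point $w=s(x,z,v)$ a *key hit* if $\|v-u_t\|\le1/2$. Call it a *guess* if $\|x_{t'}-q_{t'}\|\le1/2$ for some $t'\ge t$.

Let $g^\circ$ be $g$ with $K_t$ and all $A_{t'}$, $t'\ge t$, replaced by zero. The coefficient of every $B_{t'}$ with $t'\ge t$ then vanishes, so $g^\circ$ is determined by $M$. Also, $g=g^\circ$ near $w/s$ whenever $w$ is neither a key hit nor a guess.

Consider a second run with the same randomness and the same minority losses, in which the majority uses $g^\circ$. Call its billboard $Y^\circ$. The two runs agree until a majority client queries a key hit or a guess.

The truncated run is independent of $q_{\ge t}$. By the spherical cap bound, a fixed point is a guess with probability at most $Te^{-3d_0/8}$. The dimension assumption therefore gives

$$
\Pr[\text{a majority query, or the final mean, of the truncated run is a guess}]\le(mQ+1)Te^{-3d_0/8}\le\tfrac1{12}. \tag{6}
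$$

**Step 3: Key hits are unlikely.** Count the final local computation as an extra round. Let $X$ consist of the posts of the real run before the first round in which a majority client queries a key hit or a guess. Set $X=\bot$ if there is no such round or if $\widetilde Y=\bot$.

The variable $X$ is determined by $\widetilde Y$ and an index with at most $Q+2$ values. It is also determined by $Y^\circ$ and the same index. Moreover, $Y^\circ$ is independent of $u_t$ given $(M,y_t)$. Together with (5), this gives

$$
I(y_t;X\mid M,u_t)\le\frac{n\Lambda}T+\log(Q+2),\qquad I(u_t;X\mid M,y_t)\le\log(Q+2).
$$

The pair $(u_t,y_t)$ is independent of $M$. Applying Lemma 6 conditionally on $M$ yields

$$
I(u_t;X,M)\le4n\Big(\frac{n\Lambda}T+2\log(Q+2)\Big).
$$

Either $n=C_1$ or $n\le32C_1\alpha m\epsilon/\Lambda$. In both cases, the assumptions on $d$ and $m$ give $n\le c'\sqrt{dT/\Lambda}$, where $c'\le1$ tends to zero with $c$. Also $\sqrt T\log(Q+2)\le\sqrt d$. Therefore

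$$
I(u_t;X,M)\le12c'd .
$$

From $(X,M)$, simulate every majority client against $g^\circ$ through the round that follows the last post in $X$. This produces a list of at most $mQ$ points, which we take to be empty if $X=\bot$.

If $u_t$ were independent of $(X,M)$, Anderson's inequality would bound the probability that the list contains a key hit by $mQ\Pr[\|u_t\|\le1/2]\le mQe^{-0.3D}$. Data processing for relative entropy now gives, for small $c$,

$$
\Pr[\text{the list contains a key hit}]\le\frac{12c'd+\log2}{0.3D-\log(mQ)}\le\tfrac1{12}. \tag{7}
$$

**Step 4: Conclusion.** Suppose that the draw is good and that none of the events in (4), (6) and (7) occurs.

Suppose some majority client queried a key hit or a guess in the real run. In the first round where this happens, that client's first such query is also made in the truncated run, and it belongs to the list. This is excluded by (6) and (7).

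So the two runs coincide. By (6), their final mean is not a guess, and Lemma 5 gives $\operatorname{err}(W)>\alpha$.

We have shown that $\Pr[\text{good and }\operatorname{err}(W)\le\alpha]\le1/4$, while $\Pr[\text{good}]\ge3/4$. Hence some good draw is an instance on which the protocol achieves $\operatorname{err}(W)\le\alpha$ with probability at most $1/3$. ∎
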